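\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,mdframed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\T{{\mathsf T}}
\def\E{\mathbb{E}}
\def\tr{\mathrm{tr}}
\def\SNR{\mathrm{SNR}}
\def\KKT{\mathrm{KKT}}
\def\Ptx{P_{\rm fw}}
\def\Prx{P_{\rm fb}}
\def\Cov{\boldsymbol{\Sigma}_w}
\def\A{\mathbf{A}} \def\F{\mathbf{F}} \def\I{\mathbf{I}} \def\M{\mathbf{M}}
\def\e{\mathbf{e}} \def\g{\mathbf{g}} \def\n{\mathbf{n}} \def\p{\mathbf{p}}
\def\q{\mathbf{q}} \def\w{\mathbf{w}} \def\x{\mathbf{x}} \def\y{\mathbf{y}}
\def\z{\mathbf{z}} \def\vv{\mathbf{v}} \def\cc{\mathbf{c}} \def\dd{\mathbf{d}}

\begin{document}

\title{A Short Proof That the Linear SNR Bounds for Noisy Feedback AWGN Channels Are Asymptotically Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Causal linear codes for the additive white Gaussian noise (AWGN) channel with noisy feedback obey two bounds on the received signal-to-noise ratio (SNR): the Elias--Butman bound for active feedback and the Chance--Love bound for passive feedback. Nam, Jang, Tripathi, and Love recently showed that, under block-average power constraints, their KKT-based design approaches both bounds as the blocklength $T$ grows. We give a short, self-contained proof. Both limits follow from one scalar identity for a scheme that uses two time slots, with the passive gain matched to the feedback budget. The limits are unconditional for these schemes. They carry over to the iterative design when it starts from them and meets the feasibility, smoothness, and stepsize assumptions of Nam \emph{et al.} We also replace their KKT analysis of passive feedback by one application of the AM--GM inequality. This proves that the geometric-Toeplitz scheme is optimal among passive linear schemes for every $T$, and that its gap to the Chance--Love bound grows logarithmically.
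\end{abstract}

\begin{IEEEkeywords}
Gaussian channels, noisy feedback, linear codes, Elias--Butman bound.
\end{IEEEkeywords}

\section{Introduction}

Feedback can greatly improve the estimation of a Gaussian symbol sent over an AWGN channel. With a noiseless feedback link, a linear code makes the received SNR grow exponentially in the blocklength~\cite{elias57,sk}. With a noisy link, the received SNR of a linear code is at most the sum of the total SNRs of the two links~\cite{elias67,butman}. A smaller bound holds for \emph{passive} feedback, in which the receiver returns its observations uncoded~\cite{cl}.

The main theorem of Nam \emph{et al.}~\cite[Thm.~4]{nam} says that their design, built on the Karush--Kuhn--Tucker (KKT) conditions, attains the active and passive bounds to first order. This paper is about the proof.

\begin{mdframed}
\textit{Can both limits be established \textbf{without inverting a covariance matrix or solving the KKT equations}?}
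\end{mdframed}

They can. In a suitable two-slot scheme, one linear combination of the two outputs exhibits the SNR directly. An even split of the energy gives the active limit, and an uneven split gives the passive limit. The exact passive optimum follows from the fact that a unit triangular matrix has determinant one.

\paragraph*{\textbf{Related Work}}
Two-slot schemes go back to Elias~\cite{elias57,elias67}. As we recall his result, the optimum for forward SNRs $S_0,S_1$ and one feedback use of SNR $R$ is
\[
S_0+S_1+\frac{S_0S_1R}{(1+S_0)(1+S_1)+R}.
\]
This formula also implies that the active bound is asymptotically tight, but we do not use it. Our active scheme is the two-tap initialization of~\cite[App.~I]{nam}. That paper credits the idea to its reference~[37], which we have not seen.

For passive feedback, Chance and Love~\cite{cl} introduced the geometric-Toeplitz (GT) scheme, conjectured that its structure is optimal, and showed that it approaches their bound. Xiang and Kim~\cite{xk} also use a high-energy first transmission, and Mishra \emph{et al.}~\cite{mishra} optimized a sequential subclass. According to~\cite{nam}, Agrawal \emph{et al.}~\cite{agrawal} derived the GT structure by an AM--GM argument; we have not been able to compare it with ours. The passive optimum for every $T$ is~\cite[Thm.~3]{nam}. The unit determinant is a standard tool for Gaussian feedback channels~\cite{cp}.

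The schemes and the two limits are therefore known, and our contribution is the argument. Table~\ref{tab:proofs} compares it with that of~\cite{nam}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\textbf{Step} & \textbf{Nam \emph{et al.}} & \textbf{This paper}\\
\hline
Converse & minimum-norm formula & Cauchy--Schwarz\\
Active limit & covariance inversion & identity \eqref{eq:key}\\
Passive limit & no separate proof & identity \eqref{eq:key}\\
Passive optimum & KKT system, recursion, & AM--GM and two\\
 & scalar optimization & geometric sums\\
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:proofs}
\end{table}

\paragraph*{\textbf{Contributions}}
We work in the linear model of~\cite{nam}, with block-average power constraints.
\begin{enumerate}
\item We derive both parts of~\cite[Thm.~4]{nam} from one identity, including the constant active gap obtained there. For the iterative design we use the same active starting point and the same assumptions as~\cite{nam}.
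\item We reprove the optimality of the GT scheme among passive linear schemes, with no stationarity condition or differentiation. The proof also gives the leading term of the passive gap.
\end{enumerate}

\paragraph*{Organization}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:designs} treats the two-slot scheme, the KKT iteration, and the passive optimum. Section~\ref{sec:main} proves the converse bounds and the main theorem. Section~\ref{sec:num} gives an example, and Section~\ref{sec:concl} concludes.

\paragraph*{Notations}
Vectors and matrices are bold, with indices $0,\dots,T-1$. We write $\e_t$ for the coordinate vectors, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. Asymptotic statements refer to $T\to\infty$ with the powers and noise variances fixed and positive.

\section{System Model}\label{sec:model}

A symbol $\theta\sim\mathcal N(0,1)$ is sent in $T$ slots. The forward output is $\y=\x+\n$, and the feedback output is $\vv+\z$. The noises $\n$ and $\z$ are white Gaussian with variances $\sigma_n^2$ and $\sigma_z^2$, and $\theta,\n,\z$ are independent. A causal linear scheme $(\g,\F,\A)$ sends
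\begin{equation}
\x=\g\theta+\F(\A\n+\z),\qquad \vv=\A\y,
\end{equation}
where $\F$ is strictly lower triangular and $\A$ is lower triangular. The transmitter obtains $\A\n+\z$ by subtracting $\A\x$ from the feedback output. The expected energies of $\x$ and $\vv$ may not exceed $T\Ptx$ and $T\Prx$.

We divide the forward signals by $\sigma_n$ and the feedback signals by $\sigma_z$. This replaces $(\g,\F,\A)$ by $(\g/\sigma_n,\ \sigma_z\F/\sigma_n,\ \sigma_n\A/\sigma_z)$ and preserves the SNR. \emph{From now on, both noises have unit variance.} A scheme is then \emph{feasible} if
\begin{equation}
\E\|\x\|^2\le S\triangleq\frac{T\Ptx}{\sigma_n^2},\qquad
\E\|\vv\|^2\le R\triangleq\frac{T\Prx}{\sigma_z^2}.
\end{equation}
These budgets are called $\SNR_{\rm fw}$ and $\SNR_{\rm fb}$ in~\cite{nam}. Their ratio $\rho\triangleq R/S$ does not depend on $T$.

The receiver sees $\y=\g\theta+\w$, where $\w=(\I+\F\A)\n+\F\z$ has covariance
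\[
\Cov=(\I+\F\A)(\I+\F\A)^\T+\F\F^\T\succ\mathbf 0.
\]
The received SNR is that of the best linear combiner:
\begin{equation}\label{eq:snr}
\SNR=\max_{\q\ne\mathbf 0}\frac{(\q^\T\g)^2}{\q^\T\Cov\q}=\g^\T\Cov^{-1}\g.
\end{equation}
The minimum mean-squared error (MSE) is $1/(1+\SNR)$.

A scheme is \emph{passive} if
\begin{equation}\label{eq:alpha}
\A=\alpha\I,\qquad \alpha\triangleq\sqrt{R/(S+T)}.
\end{equation}
The gain $\alpha$ does not depend on $T$. Since $x_t$ is independent of $n_t$, we have $\E\|\vv\|^2=\alpha^2(\E\|\x\|^2+T)$. Hence a passive scheme is feasible exactly when $\E\|\x\|^2\le S$. The setting of~\cite{nam} is unit gain in the original units, with the matching budget $\Prx=\Ptx+\sigma_n^2$ \cite[Sec.~V]{nam}. It is the case $\alpha=\sigma_n/\sigma_z$ of~\eqref{eq:alpha}.

\section{Two-Slot, Iterative, and Passive Designs}\label{sec:designs}

\subsection{Evaluating the Two-Slot Scheme via One Combiner}

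For $T\ge2$ and $u,m,a>0$, let
\begin{equation}\label{eq:two}
\g=u(m\e_0-\e_1),\quad \F=ma\,\e_1\e_0^\T,\quad \A=a\,\e_0\e_0^\T.
\end{equation}
The only nonzero inputs are
\[
x_0=mu\theta,\quad v_0=ay_0,\quad x_1=-u\theta+ma(an_0+z_0).
\]
Their energies are
\begin{equation}\label{eq:energy}
\begin{aligned}
\E\|\x\|^2&=(1+m^2)u^2+m^2a^2(1+a^2),\\
\E\|\vv\|^2&=a^2(m^2u^2+1).
\end{aligned}
\end{equation}

\begin{mdframed}
\begin{lemma}[Two-Slot SNR]\label{lem:two}
The scheme~\eqref{eq:two} satisfies
\[
\SNR\ge(1+m^2+m^2a^2)\,u^2.
\]
\end{lemma}
\end{mdframed}

\begin{proof}
Put $N=1+m^2+m^2a^2$. Then
\begin{equation}\label{eq:key}
m(1+a^2)\,y_0-y_1=Nu\,\theta+(mn_0-n_1-maz_0).
\end{equation}
The noise on the right has variance $N$, so this combiner has SNR $Nu^2$.
\end{proof}

The right side of~\eqref{eq:key} is the maximal-ratio combination of three observations with independent unit noises: $mu\theta+n_0$, $u\theta-n_1$, and $mau\theta-z_0$. In effect, the receiver gains one extra look at $\theta$ through the feedback link.

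\subsection{Monotonicity of the KKT Iteration}

Let $\mathcal V(\F,\A)$ be the largest SNR over all $\g$ for which $(\g,\F,\A)$ is feasible. The \emph{KKT iteration}~\cite[Alg.~1]{nam} starts from a pair $X_0=(\F,\A)$ and takes $K\ge0$ steps
\[
X_{k+1}=X_k+\eta_kD_k,
\]
where $D_k$ is the orthogonal projection of $\nabla\mathcal V(X_k)$ onto the causal matrices. It then maximizes over $\g$, so it returns $\SNR_{\KKT}=\mathcal V(X_K)$. In the passive case, only $\F$ is updated. For $K\ge1$ we make the following assumption, as does~\cite[Lemma~1]{nam}.

\smallskip
\noindent\textbf{(H)} The iterates stay feasible, $\mathcal V$ is $L$-smooth, and $0<\eta_k\le1/L$. The constant $L$ may depend on $T$.

\begin{mdframed}
\begin{lemma}[Monotonicity]\label{lem:mono}
If $K=0$ or \textup{(H)} holds, then $\SNR_{\KKT}$ is at least the SNR of every feasible scheme that uses the pair $X_0$.
\end{lemma}
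\end{mdframed}

\begin{proof}
Such a scheme has SNR at most $\mathcal V(X_0)$. Since $\langle\nabla\mathcal V(X_k),D_k\rangle=\|D_k\|_F^2$, smoothness gives
\[
\mathcal V(X_{k+1})-\mathcal V(X_k)\ge\eta_k\Big(1-\frac{L\eta_k}{2}\Big)\|D_k\|_F^2\ge0.\qedhere
\]
\end{proof}

This standard argument, also used in~\cite{nam}, applies equally to steps taken in the original units. If the algorithm returns its best feasible iterate instead of its last one, (H) is not needed.

\subsection{Optimal Passive Feedback via the AM--GM Inequality}

The passive specialization in~\cite{nam} is computed in closed form as a GT scheme~\cite[Alg.~2]{nam}. To cover that design, we solve the passive problem exactly. Let $\kappa\triangleq\alpha^2/(1+\alpha^2)$ and
\begin{equation}\label{eq:E}
\mathcal E(\gamma)\triangleq(1-\kappa)\gamma+\kappa T\big((1+\gamma)^{1/T}-1\big).
\end{equation}
This is a convex combination of the energies needed to reach SNR $\gamma$ without feedback and with noiseless feedback. It increases continuously from $0$ to $\infty$.

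\begin{mdframed}
\begin{theorem}[Optimal Passive Scheme]\label{thm:passive}
For every $T\ge1$, the largest SNR of a feasible passive linear scheme is the solution $\gamma^\star$ of $\mathcal E(\gamma^\star)=S$. With $\beta=(1+\gamma^\star)^{-1/(2T)}$, it is attained by the GT scheme
\begin{equation}\label{eq:gt}
g_t=g_0\beta^t,\quad
F_{tj}=-\frac{\kappa}{\alpha}(\beta^{-2}-1)\beta^{t-j}\ \ (t>j),
\end{equation}
where $g_0>0$ is fixed by $\E\|\x\|^2=S$.
\end{theorem}
\end{mdframed}

\begin{proof}
For any passive scheme, set $\M=\I+(\alpha/\kappa)\F$. Substituting $\F=(\kappa/\alpha)(\M-\I)$ into $\Cov=\I+\alpha(\F+\F^\T)+(1+\alpha^2)\F\F^\T$ and $\E\|\x\|^2=\|\g\|^2+(1+\alpha^2)\|\F\|_F^2$ gives
\begin{equation}\label{eq:M}
\begin{aligned}
\Cov&=(1-\kappa)\I+\kappa\M\M^\T,\\
\E\|\x\|^2&=\|\g\|^2+\kappa\big(\tr(\M\M^\T)-T\big).
\end{aligned}
\end{equation}
Since $\M$ is unit triangular, the eigenvalues $\lambda_1\le\dots\le\lambda_T$ of $\M\M^\T$ are positive and have product one. If the scheme has SNR $\gamma$, then $\|\g\|^2\ge\gamma(1-\kappa+\kappa\lambda_1)$ by~\eqref{eq:snr}. Therefore
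\begin{align*}
\E\|\x\|^2&\ge(1-\kappa)\gamma+\kappa\big[(1+\gamma)\lambda_1+\lambda_2+\dots+\lambda_T-T\big]\\
&\ge\mathcal E(\gamma),
\end{align*}
by AM--GM applied to $T$ numbers whose product is $1+\gamma$. Feasibility thus forces $\gamma\le\gamma^\star$. The Appendix checks, by two geometric sums, that~\eqref{eq:gt} reaches $\gamma^\star$.
\end{proof}

In terms of $\beta$, the equation $\mathcal E(\gamma^\star)=S$ reads
\[
(S+1-\kappa+\kappa T)\beta^{2T}-\kappa T\beta^{2T-2}-(1-\kappa)=0.
\]
Its positive root is unique because $\mathcal E(\beta^{-2T}-1)$ is strictly decreasing in $\beta$. For $\alpha=\sigma_n/\sigma_z$, multiplication by $\sigma_n^2+\sigma_z^2$ gives the polynomial $h(\beta)$ of~\cite[Thm.~3]{nam}, and \eqref{eq:gt} is the scheme given there.

\section{Converse Bounds and Their Achievability}\label{sec:main}

We first derive the bounds of Elias and Butman~\cite{elias67,butman} and of Chance and Love~\cite{cl}. The argument is a dual form of the one in~\cite[App.~H]{nam}.

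\begin{mdframed}
\begin{lemma}[Converse Bounds]\label{lem:conv}
Every feasible linear scheme has $\SNR\le S+R$. Every feasible passive linear scheme has
\[
\SNR\le(1+\alpha^2)S=S+\frac{\Ptx}{\sigma_n^2+\Ptx}\,R.
\]
\end{lemma}
\end{mdframed}

\begin{proof}
Given $\q$, put $\cc=(\I+\F\A)^\T\q$ and $\dd=\F^\T\q$. Then
\[
\q^\T\Cov\q=\|\cc\|^2+\|\dd\|^2,\qquad \q^\T\g=\cc^\T\g-\dd^\T\A\g.
\]
By Cauchy--Schwarz, $\SNR\le\|\g\|^2+\|\A\g\|^2$. Feasibility gives $\|\g\|^2\le S$ and $\|\A\g\|^2\le R$. In the passive case, $\|\A\g\|^2\le\alpha^2S$.
\end{proof}

We can now prove the main theorem.

\begin{mdframed}
\begin{theorem}[Asymptotic Tightness]\label{thm:main}
Run the KKT iteration for any $K\ge0$ steps, assuming \textup{(H)} if $K\ge1$.

(i) \emph{Active feedback.} Start from the pair $(\F,\A)$ in~\eqref{eq:two} with $m=1$ and $a^2=2\rho$. Let $C=\max\{2,\,2\rho(1+2\rho)\}$. Whenever $T\ge2$ and $S>C$,
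\[
0\le S+R-\SNR_{\KKT}\le(1+\rho)C.
\]

(ii) \emph{Passive feedback.} Fix $\A=\alpha\I$ as in~\eqref{eq:alpha}, and start from the matrix $\F$ in~\eqref{eq:two} with $m^2=\sqrt S$ and $a=\alpha$. Then
\[
0\le(1+\alpha^2)S-\SNR_{\KKT}=O(\sqrt T).
\]
For the closed-form design~\eqref{eq:gt}, which needs no iteration, the gap is $\alpha^2\ln T+O(1)$.

In each case, the ratio of the achieved SNR to the corresponding bound of Lemma~\ref{lem:conv} tends to $1$ as $T\to\infty$.
\end{theorem}
\end{mdframed}

\begin{proof}
The gaps are nonnegative by Lemma~\ref{lem:conv}. By Lemma~\ref{lem:mono}, an upper bound on the gap of the iteration only requires a feasible choice of $u$.

(i) Take $2u^2=S-C$. By~\eqref{eq:energy}, the two energies are
\[
S-C+2\rho(1+2\rho)\le S,\qquad \rho(S-C+2)\le R.
\]
Lemma~\ref{lem:two} gives $\SNR\ge(1+\rho)(S-C)=S+R-(1+\rho)C$.

(ii) Replacing $\A$ in~\eqref{eq:two} by $\alpha\I$ leaves $\F\A$ unchanged, and hence also $\x$ and $\y$. For large $T$, choose $u>0$ with
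\[
(1+\sqrt S)u^2=S-\alpha^2(1+\alpha^2)\sqrt S.
\]
The forward energy is $S$ by~\eqref{eq:energy}, so this passive scheme is feasible. Lemma~\ref{lem:two} gives
\begin{align*}
\SNR&\ge\big(S-\alpha^2(1+\alpha^2)\sqrt S\big)\Big(1+\frac{\alpha^2\sqrt S}{1+\sqrt S}\Big)\\
&=(1+\alpha^2)S-O(\sqrt T).
\end{align*}

For the design~\eqref{eq:gt}, dividing $\mathcal E(\gamma^\star)=S$ by $1-\kappa$ gives
\begin{equation}\label{eq:gap}
(1+\alpha^2)S-\gamma^\star=\alpha^2T\big((1+\gamma^\star)^{1/T}-1\big).
\end{equation}
The choice $\F=\mathbf 0$ reaches SNR $S$, so $S\le\gamma^\star\le(1+\alpha^2)S$. Thus $\ln(1+\gamma^\star)=\ln T+O(1)$. Since $e^s-1=s+O(s^2)$ as $s\to0$, the right side of~\eqref{eq:gap} is $\alpha^2\ln T+O(1)$.

Both bounds are proportional to $T$, so the ratios tend to $1$.
\end{proof}

It follows that each MSE is also within a factor $1+o(1)$ of the least possible in its class of linear schemes.

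The statement of~\cite[Thm.~4]{nam} does not name a starting point, but its proof uses exactly the one in part~(i) and obtains the same constant. Some such choice is necessary. Near the origin, $\mathcal V(\F,\A)=S+O(\|\F\|_F^2+\|\A\|_F^2)$ for fixed $T$, so an iteration started there never moves and returns only $S$.

Appendix~I of~\cite{nam} also bounds the active gap away from zero and finds the limits of the Lagrange multipliers. Those results are not part of the theorem, and we neither use nor reprove them.

\section{Numerical Example}\label{sec:num}

Let $\Ptx=\sigma_n^2=\sigma_z^2=1$ and $\Prx=2$. Then $\rho=2$, $\alpha=1$, and $C=20$. The active bound is $3T$, and the scheme in Theorem~\ref{thm:main}(i) reaches $3T-60$ for $T>20$, before any iteration.

The passive bound is $2T$. Solving~\eqref{eq:gap} gives $\gamma^\star\approx194.6$ for $T=100$ and $\gamma^\star\approx1992.4$ for $T=1000$. At these blocklengths the two-slot active scheme reaches $240$ and $2940$, and so already exceeds every passive linear scheme.

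\section{Conclusion}\label{sec:concl}

Under block-average power constraints, the asymptotic tightness of the Elias--Butman and Chance--Love bounds follows from the single identity~\eqref{eq:key}. Any ascent method started from the two-slot schemes inherits the result. The exact passive optimum follows from AM--GM and a unit determinant. We have not determined the exact active optimum at finite blocklength, and our schemes do not address per-symbol power constraints.

\begin{thebibliography}{10}

\bibitem{elias57}
P.~Elias, ``Channel capacity without coding,'' \emph{Proc. IRE}, vol.~45, no.~3, p.~381, 1957.

\bibitem{sk}
J.~P.~M. Schalkwijk and T.~Kailath, ``A coding scheme for additive noise channels with feedback--I: No bandwidth constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~12, no.~2, pp.~172--182, 1966.

\bibitem{elias67}
P.~Elias, ``Networks of Gaussian channels with applications to feedback systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~13, no.~3, pp.~493--501, 1967.

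\bibitem{butman}
S.~Butman, ``A general formulation of linear feedback communication systems with solutions,'' \emph{IEEE Trans. Inf. Theory}, vol.~15, no.~3, pp.~392--400, 1969.

\bibitem{cl}
Z.~Chance and D.~J. Love, ``Concatenated coding for the AWGN channel with noisy feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, pp.~6633--6649, 2011.

\bibitem{nam}
H.~Nam, J.~Jang, V.~Tripathi, and D.~J. Love, ``KKTCode: Asymptotically optimal linear codes for noisy feedback AWGN channels,'' arXiv:2609.32118, 2026.

\bibitem{xk}
Y.~Xiang and Y.-H. Kim, ``Gaussian channel with noisy feedback and peak energy constraint,'' arXiv:1108.3571, 2011.

\bibitem{mishra}
R.~K. Mishra, D.~Vasal, and H.~Kim, ``Linear coding for AWGN channels with noisy output feedback via dynamic programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~8, pp.~4889--4906, 2023.

\bibitem{agrawal}
M.~Agrawal, D.~J. Love, and V.~Balakrishnan, ``An iteratively optimized linear coding scheme for correlated Gaussian channels with noisy feedback,'' in \emph{Proc. 49th Allerton Conf.}, 2011, pp.~1012--1018.

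\bibitem{cp}
T.~M. Cover and S.~Pombra, ``Gaussian feedback capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~37--43, 1989.

\end{thebibliography}

\appendix[Proof of Theorem~\ref{thm:passive}: The GT Scheme Attains $\gamma^\star$]

Let $\p=[1,\beta,\dots,\beta^{T-1}]^\T$. For the scheme~\eqref{eq:gt}, the entries of $\M$ below the diagonal are $M_{tj}=-(\beta^{-2}-1)\beta^{t-j}$. A telescoping sum gives
\[
(\M^\T\p)_j=\beta^j-\beta^{-j}\sum_{t=j+1}^{T-1}(\beta^{2t-2}-\beta^{2t})=\beta^{2T-2-j}.
\]
Thus $\M^\T\p$ is $\beta^{T-1}$ times the reversal of $\p$, and by~\eqref{eq:M},
\[
\p^\T\Cov\p=(1-\kappa+\kappa\beta^{2T-2})\|\p\|^2.
\]
Take $\g=g_0\p$ with $\|\g\|^2=\gamma^\star(1-\kappa+\kappa\beta^{2T-2})$. The combiner $\q=\p$ then has SNR $\gamma^\star$.

It remains to compute the energy. The column of $\M$ with $k$ entries below the diagonal has squared norm $\beta^{-2}-(\beta^{-2}-1)\beta^{2k}$. Summing over $k=0,\dots,T-1$ and using $\gamma^\star=\beta^{-2T}-1$, we get
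\begin{align*}
\tr(\M\M^\T)&=T\beta^{-2}-(\beta^{-2}-\beta^{2T-2})\\
&=T\beta^{-2}-\gamma^\star\beta^{2T-2}.
\end{align*}
By~\eqref{eq:M},
\[
\E\|\x\|^2=(1-\kappa)\gamma^\star+\kappa T(\beta^{-2}-1)=\mathcal E(\gamma^\star)=S.
\]
The scheme is therefore feasible and attains $\gamma^\star$. \qed

\end{document}
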